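\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\uarg}{\,\cdot\,}
\newcommand{\dtv}{d_{\mathrm{tv}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[The continuous-time limit of particle filters]{On the continuous-time
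limit of particle filters with weakly informative observations: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider particle filters with a fixed number of particles, applied to ever
finer time-discretisations of a Feynman-Kac path integral model. A theorem of
Chopin, Singh, Soto and Vihola states that the population of particles
converges to a jump-diffusion when the resampling scheme has a limiting
intensity. We give a short and elementary proof. The filter and its limit are
run on one Poisson clock. Given the clock, their transition kernels are finite
products whose factors converge in total variation, and this mode of
convergence is preserved by products. Neither tightness nor well-posedness of a
martingale problem is needed. The argument also gives more than the original
statement: the finite-dimensional distributions converge in total variation,
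and the potential and the resampling intensities may be discontinuous.
\end{abstract}

\maketitle

\section{Introduction}

A particle filter \cite{gordon} alternates between moving its particles and
resampling them according to their weights. When the underlying model is a
discretised path integral, a smaller time step brings the weights closer to
uniform, but it also increases the number of resampling steps. Whether the two
effects balance depends on the resampling scheme.

Particle systems defined directly in continuous time have a long history
\cite{delmoral-miclo,rousset}, and discretisations based on killing are studied
for instance in \cite{borghi,delmoral-etal,journel-monmarche}. Chopin, Singh,
Soto and Vihola \cite{cssv} introduced a condition for general resampling
schemes, and verified it for killing and for variants of stratified, systematic
and SSP (Srinivasan sampling process) resampling. Their main convergence result
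\cite[Theorem 19]{cssv} identifies the limit of the filter under this
condition, as the time step vanishes and the number of particles stays fixed.

The proof in \cite{cssv}, which is the only one we know of, follows the
martingale problem method \cite{ethier-kurtz}. It establishes relative
compactness in the Skorohod space, by means of a branching tree of Euler schemes
and a modulus of continuity estimate. It obtains well-posedness of the limiting
martingale problem from existence, perturbation and localisation theorems. It
then proves convergence of the discrete generators, applies a general limit
theorem, and finally passes from path space to fixed times. Our proof has none
of these steps.

This note makes the following contributions:
\begin{itemize}
\item We prove all three parts of \cite[Theorem 19]{cssv}, in a stronger form
  (Theorem \ref{thm:main}). After conditioning on a Poisson clock, the
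  convergence follows from two facts. Pointwise convergence of Markov kernels in
  total variation passes to products (Lemma \ref{lem:products}), and the Euler
  scheme without resampling converges in this sense (Lemma \ref{lem:euler}). We
  prove both. We take for granted only the basic It\^o theory of equations with
  Lipschitz coefficients and basic properties of Poisson processes.
\item The resampling condition provides only pointwise convergence of the
  resampling rates. The proof shows why this is enough for a non-degenerate
  diffusion, and Example \ref{ex:degenerate} shows that it is not enough for a
  degenerate one.
\item The same clock gives a short proof of the companion unbiasedness identity
  \cite[Theorem 22]{cssv}; see Theorem \ref{thm:unbiased}.
\end{itemize}

The ingredients have precedents. Writing a bounded jump mechanism in terms of a
clock of constant rate is known as uniformisation \cite{jensen} or thinning
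\cite{lewis-shedler}; see also \cite[Chapter 4, Section 10]{ethier-kurtz}.
Thinning has been used to analyse discretisations of jump-diffusions
\cite{glasserman-merener} and of piecewise deterministic processes
\cite{bertazzi}. Total variation convergence of the Euler scheme is known, with
rates, from Malliavin calculus \cite{bally-talay} and from parametrix expansions
\cite{konakov-menozzi}. Our proof of Lemma \ref{lem:euler} adapts instead the
idea of Fournier and Printems \cite{fournier-printems} of freezing the
coefficients on a short final interval, which was developed in
\cite{bally-caramellino,debussche-romito,romito}. We combine it with Gaussian
regularisation of the kind used in \cite{bras}. What we add is the observation
that these tools reduce the limit theorem to dominated convergence.

As in \cite{cssv}, the particles are unweighted after every step, so adaptive
resampling is not covered.

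\section{Particle filters for discretised path integrals}
\label{sec:setting}

Fix the number of particles $N$. Write $[N]\defeq\{1,\ldots,N\}$ and
$1{:}N\defeq(1,\ldots,N)$, and let $\A\defeq[N]^N\setminus\{1{:}N\}$ be the set
of non-trivial ancestor vectors. A population is a point
$x=(x^1,\ldots,x^N)\in(\R^d)^N=\R^{dN}$, and resampling it with $a\in[N]^N$
gives $x^a\defeq(x^{a(1)},\ldots,x^{a(N)})$. All functions are Borel measurable.

The model consists of a bounded potential $V\colon\R^d\to[0,\infty)$ and a
diffusion
\begin{equation}\label{eq:sde}
  \ud z_t=b(z_t)\,\ud t+\sigma(z_t)\,\ud W_t,\qquad z_0\sim\mu,
\end{equation}
where $b\colon\R^d\to\R^d$, $\sigma\colon\R^d\to\R^{d\times d}$ and $\mu$ is any
probability measure on $\R^d$. The generator of \eqref{eq:sde} is
$L\defeq b\cdot\nabla+\frac12\operatorname{tr}(\sigma\sigma^{\top}\nabla^2)$.

A resampling scheme assigns a probability distribution $r(\uarg\mid g)$ on
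$[N]^N$ to each vector $g$ of $N$ positive weights. The following condition is
\cite[Assumption 2]{cssv}.

\begin{assumption}\label{a:intensity}
For each $a\in\A$ and $v\in[0,\infty)^N$, the ratio
\[
  \Delta^{-1}\,r\big(a\mid e^{-\Delta v^1},\ldots,e^{-\Delta v^N}\big)
\]
has a limit $\iota(a,v)$ as $\Delta\to0^+$. For each $v^*>0$, the ratio is
bounded over $v\in[0,v^*]^N$ and $\Delta\in(0,1)$.
\end{assumption}

Let the step sizes $\Delta_n\in(0,1)$ tend to zero, and set
\[
  r_n^a(x)\defeq r\big(a\mid e^{-\Delta_nV(x^1)},\ldots,e^{-\Delta_nV(x^N)}\big),
  \qquad
  \iota^a(x)\defeq\iota\big(a,(V(x^1),\ldots,V(x^N))\big).
\]
Since $V$ is bounded, Assumption \ref{a:intensity} implies that
\begin{equation}\label{eq:rates}
  \frac{r_n^a(x)}{\Delta_n}\to\iota^a(x)\quad\text{for all $a\in\A$ and $x$},
  \qquad\text{and}\qquad
  c\defeq\sup_{n,x}\sum_{a\in\A}\frac{r_n^a(x)}{\Delta_n}<\infty .
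\end{equation}

The particle filter is the following Markov chain $(X^n_k)_{k\ge0}$, started
from $X_0^n\sim\mu^{\otimes N}$. From the state $x$, it first moves to $x^a$
with probability $r_n^a(x)$, where $a\in[N]^N$. Each particle then takes an
independent Euler step, from $y$ to a draw from
$\mathcal N\big(y+\Delta_nb(y),\Delta_n\sigma(y)\sigma(y)^{\top}\big)$. We
denote the piecewise constant extension of the chain by
$Z^n_t\defeq X^n_{\lfloor t/\Delta_n\rfloor}$.

\section{Convergence to the continuous-time particle system}
\label{sec:convergence}

In the limit, the particles follow \eqref{eq:sde} independently, and the
population jumps from $x$ to $x^a$ at rate $\iota^a(x)$. With $L^{(j)}$ denoting
$L$ acting on the variable $x^j$, the corresponding operator is
\[
  \cL f(x)\defeq\sum_{j\in[N]}L^{(j)}f(x)
  +\sum_{a\in\A}\iota^a(x)\big(f(x^a)-f(x)\big),
  \qquad f\in C_c^\infty(\R^{dN}).
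\]

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{a:intensity} holds, that $b$ and $\sigma$ are
Lipschitz, and that
\begin{equation}\label{eq:elliptic}
  \inf\big\{|\sigma(y)\theta|\,:\,y,\theta\in\R^d,\ |\theta|=1\big\}>0 .
\end{equation}
Then there is a time-homogeneous c\`adl\`ag Markov process $(Z_t)_{t\ge0}$ in
$\R^{dN}$, with transition kernels $(Q_t)$, for which the following hold.
\begin{enumerate}[(i)]
\item For all $t_1,\ldots,t_T\ge0$, the law of $(Z^n_{t_1},\ldots,Z^n_{t_T})$
  converges to that of $(Z_{t_1},\ldots,Z_{t_T})$ in total variation, and hence
  weakly.
\item The process $Z$ has generator $\cL$: for every $f\in C_c^\infty(\R^{dN})$,
  the process $f(Z_t)-\int_0^t\cL f(Z_u)\,\ud u$ is a martingale. If the
  functions $\iota^a$ are continuous, then also $(Q_tf-f)/t\to\cL f$ boundedly
  and pointwise as $t\to0^+$.
\item Let $\tau>0$, and let $f\colon\R^{dN}\to\R$ and
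  $\cV\colon[0,\infty)\times\R^{dN}\to\R$ be bounded, with $\cV$ continuous in
  its first argument. Then
  \[
    \E\bigg[f\big(X^n_{\lfloor\tau/\Delta_n\rfloor}\big)
    \prod_{k=0}^{\lfloor\tau/\Delta_n\rfloor-1}
    e^{-\Delta_n\cV(k\Delta_n,X^n_k)}\bigg]
    \xrightarrow{n\to\infty}
    \E\bigg[f(Z_\tau)\exp\Big(-\int_0^\tau\cV(u,Z_u)\,\ud u\Big)\bigg].
  \]
\end{enumerate}
\end{theorem}

Appendix \ref{app:main} contains the proof.

\begin{remark}
We compare this statement with the original one.
\begin{enumerate}[(i)]
\item Theorem 19 of \cite{cssv} is the special case in which $b$ and $\sigma$
  are also bounded, the functions $V$, $\iota^a$, $\cV$ and $f$ are continuous,
  and only weak convergence is asserted in (i). Theorem \ref{thm:main} admits
  for instance the Ornstein-Uhlenbeck drift and the box potential of
  \cite[Section 7.1]{cssv}.
\item The proof in \cite{cssv} passes through two facts which are not part of
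  its Theorem 19, and which we do not use. One is uniqueness for the martingale
  problem, which we do not reprove. The other is convergence in the Skorohod
  space, which is recovered in Remark \ref{rem:skorohod}.
\end{enumerate}
\end{remark}

The convergence in \eqref{eq:rates} need not be locally uniform, even when the
limits $\iota^a$ are continuous. This is why we work in total variation. The
next example, which the proofs do not rely on, shows that some smoothing by the
diffusion has to be used.

\begin{example}\label{ex:degenerate}
Take $d=1$, $N=2$, $b\equiv1$, $\sigma\equiv0$,
$\mu=(\delta_0+\delta_{-1})/2$, $V(y)=1+\min\{y_+,1\}$ and $\Delta_n=\pi^{-n}$.
For $n,k\ge1$ put $g_{n,k}\defeq(e^{-\Delta_n(1+k\Delta_n)},e^{-\Delta_n})$. Let
$r$ return $(2,2)$ with probability $\Delta_n$ when the weights equal $g_{n,k}$,
and let it return $(1,2)$ in all other cases.

If $(e^{-\Delta v},e^{-\Delta v'})=g_{n,k}$, then $v/v'=1+k\pi^{-n}$ and
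$\Delta_n/\Delta=v'$. As $\pi$ is transcendental, $(v,v')$ determines $(n,k)$
and hence $\Delta$. So Assumption \ref{a:intensity} holds with $\iota\equiv0$,
and the process with generator $\cL$ never resamples. However, the filter
started from $(0,-1)$ meets the weights $g_{n,1},g_{n,2},\ldots$ until it
resamples or reaches time $1$. Its two particles therefore merge by time $1$
with probability tending to $1-e^{-1}$.
\end{example}

The example also bears on the proof of \cite[Proposition 33]{cssv}, where
dominated convergence is applied to the discrete generators evaluated at
$Z^n_t$. Since the law of $Z^n_t$ varies with $n$, that step needs a further
argument. Theorem \ref{thm:main}(i) shows that its conclusion is correct.

\section{Unbiasedness in the continuous-time limit}
\label{sec:unbiased}

Following \cite[Definition 21]{cssv}, call the scheme \emph{asymptotically
unbiased} if
\begin{equation}\label{eq:as-unbiased}
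  \sum_{a\in\A}\iota(a,v)\big(\#\{j:a(j)=i\}-1\big)=\frac1N\sum_{j=1}^Nv^j-v^i
  \qquad\text{for all $v\in[0,\infty)^N$, $i\in[N]$}.
\end{equation}
For a function $f$ on $\R^d$, let $\ol f(x)\defeq N^{-1}\sum_{i}f(x^i)$ be its
population average. The next result is \cite[Theorem 22]{cssv}, under our weaker
hypotheses.

\begin{theorem}\label{thm:unbiased}
In the setting of Theorem \ref{thm:main}, suppose that \eqref{eq:as-unbiased}
holds. Then, for all $t\ge0$ and all bounded $f\colon\R^d\to\R$,
\begin{equation}\label{eq:fk}
  \E\Big[\ol f(Z_t)\exp\Big(-\int_0^t\ol V(Z_u)\,\ud u\Big)\Big]
  =\E\Big[f(z_t)\exp\Big(-\int_0^tV(z_u)\,\ud u\Big)\Big].
\end{equation}
\end{theorem}

The proof, in Appendix \ref{app:unbiased}, shows that the left-hand side solves
a Volterra equation in which $N$ does not appear.

\section{Discussion}

The filter makes of order $1/\Delta_n$ resampling decisions per unit time. All
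but a Poisson number of them can be declared trivial in advance, without looking
at the particles. What remains is a fixed finite sequence of resamplings and
Euler runs, and each of these can be compared with its limit separately.

The particle dynamics enter the proofs of parts (i) and (iii) of Theorem
\ref{thm:main} only through Lemma \ref{lem:euler}, and the resampling scheme
enters only through \eqref{eq:rates}. The Euler scheme can therefore be replaced
by any discretisation for which that lemma holds. We obtain no rate of
convergence, since Assumption \ref{a:intensity} supplies none.

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

For a finite signed measure $\nu$ on a Euclidean space, let
$\|\nu\|\defeq\sup_{|f|\le1}|\nu(f)|$. Write $\dtv(\xi,\xi')$ for the resulting
distance between the laws of two random vectors. The supremum may be restricted
to a fixed countable set of continuous functions. Hence the norm is measurable
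in parameters, and lower semicontinuous under weak convergence.

Products of Markov kernels are read from left to right, and $I$ is the identity
kernel. For Markov kernels on $\R^{dN}$, we write
\[
  K_n\to K\qquad\text{if}\qquad
  \|K_n(x,\uarg)-K(x,\uarg)\|\to0\quad\text{for every }x .
\]
When $n$ is clear from the context, $\ul s\defeq\Delta_n\lfloor
s/\Delta_n\rfloor$ is the last grid point up to time $s$.

\subsection{A construction of $Z$ from a Poisson clock}
\label{sec:construction}

Together, $N$ independent copies of \eqref{eq:sde} solve
\begin{equation}\label{eq:big-sde}
  \ud Y_t=B(Y_t)\,\ud t+\Sigma(Y_t)\,\ud W_t ,
\end{equation}
where $W$ is now a Brownian motion in $\R^{dN}$,
$B(x)\defeq(b(x^1),\ldots,b(x^N))$, and $\Sigma(x)$ is block diagonal with
blocks $\sigma(x^j)$. These coefficients are Lipschitz, and $\Sigma^{-1}$ is
bounded by \eqref{eq:elliptic}. Let $P_t$ be the transition kernel of
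\eqref{eq:big-sde}, and let $M_n$ be the kernel of one Euler step of size
$\Delta_n$ for this equation.

Fix $\lambda>c$ and put $p_n\defeq1-e^{-\lambda\Delta_n}$. As
$p_n/\Delta_n\to\lambda$, we may discard finitely many $n$ and assume that
$p_n\ge c\Delta_n$. By \eqref{eq:rates}, the formulas
\begin{align*}
  J_nf(x)&\defeq f(x)+\sum_{a\in\A}\frac{r_n^a(x)}{p_n}\big(f(x^a)-f(x)\big),\\
  Jf(x)&\defeq f(x)+\sum_{a\in\A}\frac{\iota^a(x)}{\lambda}\big(f(x^a)-f(x)\big)
\end{align*}
then define Markov kernels. Their finitely many coefficients converge at each
$x$, so $J_n\to J$. The transition kernel of the filter $X^n$ is exactly
\begin{equation}\label{eq:gamma}
  \Gamma_n=\big((1-p_n)I+p_nJ_n\big)M_n .
\end{equation}

Let $0<S_1<S_2<\cdots$ be the points (`rings') of a Poisson process of rate
$\lambda$, and let $U_1,U_2,\ldots$ be marks, uniform on $(0,1)$. Take the
Poisson process, the marks, $W$ and $Z_0\sim\mu^{\otimes N}$ to be independent.
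By cutting $(0,1)$ into finitely many intervals, choose a measurable map $\psi$
with $\psi(x,U_1)\sim J(x,\uarg)$. Define $Z$ by solving \eqref{eq:big-sde}
between the rings, and setting
\[
  Z_{S_i}\defeq\psi(Z_{S_i-},U_i).
\]
Then $Z$ is c\`adl\`ag and adapted to the filtration $(\F_t)$ generated by $Z_0$
and the noise, that is, by $W$ and the marked rings.

Let $s$ be a fixed time or one of the $S_i$. By pathwise uniqueness,
$(Z_{s+t})_{t\ge0}$ is obtained by the same rule from $Z_s$ and the noise
restarted at $s$. That noise is independent of $\F_s$ and has the original law.
Hence $Z$ is a time-homogeneous Markov process. Conditioning on the rings gives
its transition kernel:
\begin{equation}\label{eq:Q}
  Q_t=\E\big[P_{S_1}\,J\,P_{S_2-S_1}\cdots J\,P_{t-S_m}\big],
  \qquad m\defeq\#\{i:S_i\le t\},
\end{equation}
where the product is $P_t$ if $m=0$.

\subsection{Outline of the argument}

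By \eqref{eq:gamma}, the powers of $\Gamma_n$ have a representation like
\eqref{eq:Q} on the same clock, with $J_n$ in place of $J$ and powers of $M_n$
in place of the kernels $P_s$.
\begin{itemize}
\item Lemma \ref{lem:products} says that limits may be taken factor by factor.
\item We already know that $J_n\to J$, and Lemma \ref{lem:euler} treats the
  powers of $M_n$.
\item Proposition \ref{pr:kernels} averages over the clock. This gives (i), from
  which (iii) follows by expanding the exponential. Part (ii) is It\^o's formula.
\end{itemize}

\subsection{The argument in detail}

\begin{lemma}\label{lem:products}
Suppose that $K_{n,i}\to K_i$ for $i=1,\ldots,m$, and let $\nu$ be a probability
measure. Then the path laws $\nu\otimes K_{n,1}\otimes\cdots\otimes K_{n,m}$
converge in total variation to $\nu\otimes K_1\otimes\cdots\otimes K_m$. In
particular, $K_{n,1}\cdots K_{n,m}\to K_1\cdots K_m$.
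\end{lemma}

\begin{proof}
Replace the kernels by their limits one at a time, starting from the left. The
$i$th replacement changes the path law by at most
\[
  \int(\nu K_1\cdots K_{i-1})(\ud x)\,\|K_{n,i}(x,\uarg)-K_i(x,\uarg)\| .
\]
The integrating measure does not depend on $n$, so this tends to zero by
dominated convergence. For the last claim, take $\nu$ to be a point mass and
keep only the final coordinate.
\end{proof}

\begin{lemma}\label{lem:euler}
If the integers $k_n$ satisfy $k_n\Delta_n\to t>0$, then $M_n^{k_n}\to P_t$.
\end{lemma}

\begin{proof}
Fix $x$. Let $Y$ solve \eqref{eq:big-sde} with $Y_0=x$, and let $Y^n$ be the
interpolated Euler scheme
\[
  Y^n_s=x+\int_0^sB(Y^n_{\ul u})\,\ud u+\int_0^s\Sigma(Y^n_{\ul u})\,\ud W_u .
\]
We may assume that $t_n\defeq k_n\Delta_n\in[t/2,2t]$. With
$\xi_n\defeq Y^n_{t_n}$ and $\xi\defeq Y_t$, the claim is that
$\dtv(\xi_n,\xi)\to0$. Below, times lie in $[0,2t]$, and the constants $C$
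depend only on $x$, $t$, the dimension and the coefficients.

\emph{Step 1: the classical mean square estimates.} By linear growth and the
It\^o isometry, $\E|Y^n_s|^2\le C+C\int_0^s\E|Y^n_{\ul u}|^2\,\ud u$.
Gr\"onwall's inequality gives the first of the bounds
\begin{equation}\label{eq:moments}
  \E|Y^n_s|^2\le C,\qquad\E|Y^n_s-Y^n_u|^2\le C|s-u|,
\end{equation}
and the second follows from the first. By the Lipschitz property,
\[
  \E|Y^n_s-Y_s|^2\le C\int_0^s\E|Y^n_{\ul u}-Y_u|^2\,\ud u
  \le C\Delta_n+C\int_0^s\E|Y^n_u-Y_u|^2\,\ud u .
\]
Gr\"onwall's inequality and \eqref{eq:moments} now give
$\E|\xi_n-\xi|^2\le C(\Delta_n+|t_n-t|)\to0$.

\emph{Step 2: freezing the diffusion coefficient.} For $0<\varepsilon\le t/2$,
put $u\defeq t_n-\varepsilon$ and
\[
  \eta\defeq Y^n_u+\Sigma(Y^n_{\ul u})(W_{t_n}-W_u).
\]
For $s\in[u,t_n)$ we have $\ul s-\ul u\le2\varepsilon$. Indeed, the difference
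is zero if $\varepsilon\le\Delta_n$, because $t_n$ is a grid point, and it is at
most $\varepsilon+\Delta_n$ in any case. So the It\^o isometry and
\eqref{eq:moments} yield
\begin{equation}\label{eq:freeze}
  \E|\xi_n-\eta|\le\int_u^{t_n}\E|B(Y^n_{\ul s})|\,\ud s
  +C\Big(\int_u^{t_n}\E|Y^n_{\ul s}-Y^n_{\ul u}|^2\,\ud s\Big)^{1/2}
  \le C\varepsilon .
\end{equation}

\emph{Step 3: Gaussian smoothing.} Let $G$ be a standard Gaussian vector in
$\R^{dN}$, independent of $W$, with density $\varphi$. We have
$\dtv(G+h,G)\le\int|h\cdot\nabla\varphi|=\E|h\cdot G|\le|h|$ for every vector
$h$. By conditioning, if $G$ is independent of $(\zeta,\zeta',\Lambda)$, where
$\Lambda$ is an invertible random matrix, then
\begin{equation}\label{eq:shift}
  \dtv(\zeta+\Lambda G,\ \zeta'+\Lambda G)\le\E|\Lambda^{-1}(\zeta-\zeta')| .
\end{equation}
It follows that, for every $\rho>0$,
\[
  \dtv(\xi_n+\rho G,\eta)
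  \le\dtv(\xi_n+\rho G,\eta+\rho G)+\dtv(\eta+\rho G,\eta)
  \le\frac{C\varepsilon}{\rho}+\frac{C\rho}{\sqrt\varepsilon}.
\]
The first term is bounded by \eqref{eq:shift} and \eqref{eq:freeze}. For the
second, we used \eqref{eq:shift} with the Gaussian vector
$(W_{t_n}-W_u)/\sqrt\varepsilon$, with $\zeta=Y^n_u+\rho G$, $\zeta'=Y^n_u$ and
$\Lambda=\sqrt\varepsilon\,\Sigma(Y^n_{\ul u})$, and the bound on $\Sigma^{-1}$.

Let $0<\delta\le(t/2)^{3/4}$. Taking $\varepsilon=\delta^{4/3}$, with
$\rho=\delta$ and with $\rho=\delta/2$, we get
\[
  \dtv\big(\xi_n+\delta G,\ \xi_n+\tfrac12\delta G\big)\le C\delta^{1/3}.
\]
Summing this over $\delta,\delta/2,\delta/4,\ldots$ gives
$\dtv(\xi_n+\delta G,\xi_n+2^{-j}\delta G)\le C\delta^{1/3}$ for all $j$ and
$n$. Let first $j\to\infty$ and then $n\to\infty$. By lower semicontinuity,
\[
  \dtv(\xi_n+\delta G,\xi_n)\le C\delta^{1/3}
  \qquad\text{and}\qquad
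  \dtv(\xi+\delta G,\xi)\le C\delta^{1/3}.
\]
A last application of \eqref{eq:shift} gives
$\dtv(\xi_n,\xi)\le2C\delta^{1/3}+\delta^{-1}\E|\xi_n-\xi|$. We conclude by
letting $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proposition}\label{pr:kernels}
If the integers $k_n$ satisfy $k_n\Delta_n\to t>0$, then
$\Gamma_n^{k_n}\to Q_t$.
\end{proposition}

\begin{proof}
For each $n$, let $\beta_j$ be the indicator that
$[j\Delta_n,(j+1)\Delta_n)$ contains a ring. The $\beta_j$ are independent
Bernoulli variables with mean $p_n$, so \eqref{eq:gamma} gives
\[
  \Gamma_n^{k_n}=\E[\Pi_n],\qquad
  \Pi_n\defeq J_n^{\beta_0}M_n\,J_n^{\beta_1}M_n\cdots J_n^{\beta_{k_n-1}}M_n .
\]
Let $\Pi$ be the random product in \eqref{eq:Q}. Almost surely there is no ring
at time $t$. Fix such a realisation of the clock, and put
$\ell_i\defeq\lfloor S_i/\Delta_n\rfloor$. For all large $n$ we have
$\ell_1<\cdots<\ell_m<k_n\le\ell_{m+1}$, and therefore
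\[
  \Pi_n=M_n^{\ell_1}\,J_n\,M_n^{\ell_2-\ell_1}\cdots J_n\,M_n^{k_n-\ell_m},
\]
which is read as $M_n^{k_n}$ if $m=0$. The exponents, multiplied by $\Delta_n$,
converge to the strictly positive times that appear in $\Pi$. Lemma
\ref{lem:euler}, the convergence $J_n\to J$ and Lemma \ref{lem:products} thus
give $\Pi_n\to\Pi$. By dominated convergence, for every $x$,
\[
  \|\Gamma_n^{k_n}(x,\uarg)-Q_t(x,\uarg)\|
  \le\E\|\Pi_n(x,\uarg)-\Pi(x,\uarg)\|\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) It is enough to consider $(Z^n_{t_0},\ldots,Z^n_{t_T})$ with
$0=t_0<t_1<\cdots<t_T$. This is a Markov chain with initial law
$\mu^{\otimes N}$, and by Proposition \ref{pr:kernels} its transition kernels
satisfy
\[
  \Gamma_n^{\lfloor t_i/\Delta_n\rfloor-\lfloor t_{i-1}/\Delta_n\rfloor}
  \to Q_{t_i-t_{i-1}} .
\]
The claim follows from Lemma \ref{lem:products}.

(ii) Put $H(u,w)\defeq f(\psi(Z_{u-},w))-f(Z_{u-})$. Then
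$\lambda\int_0^1H(u,w)\,\ud w=\lambda(Jf-f)(Z_{u-})$, which is the jump part of
$\cL f(Z_{u-})$. It\^o's formula between the rings therefore gives
\begin{multline*}
  f(Z_t)-f(Z_0)-\int_0^t\cL f(Z_u)\,\ud u
  =\int_0^t\nabla f(Z_u)^{\top}\Sigma(Z_u)\,\ud W_u\\
  +\bigg(\sum_{i:\,S_i\le t}H(S_i,U_i)
  -\lambda\int_0^t\!\!\int_0^1H(u,w)\,\ud w\,\ud u\bigg).
\end{multline*}
The first term on the right is an It\^o integral of a bounded process. The
second is a compensated Poisson integral of a bounded predictable process. Both
are martingales, whatever the law of $Z_0$. Taking expectations with $Z_0=x$, we
obtain
\[
  \frac{Q_tf(x)-f(x)}{t}=\E_x\Big[\frac1t\int_0^t\cL f(Z_u)\,\ud u\Big].
\]
This is bounded by $\|\cL f\|_\infty<\infty$. If the $\iota^a$ are continuous,
then so is $\cL f$, and the right-hand side tends to $\cL f(x)$ because $Z$ is
right-continuous.

(iii) Put $\cV_n(u,x)\defeq\cV(\ul u,x)\one(u<\ul\tau)$, so that $\cV_n\to\cV$
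boundedly and pointwise on $(0,\tau)\times\R^{dN}$. The product in the statement
equals $\exp(-\int_0^\tau\cV_n(u,Z^n_u)\,\ud u)$. Expanding the exponential, the
left-hand side of (iii) becomes
\[
  \sum_{m\ge0}\frac{(-1)^m}{m!}\int_{(0,\tau)^m}
  \E\Big[f(Z^n_\tau)\prod_{i=1}^m\cV_n(u_i,Z^n_{u_i})\Big]\,
  \ud u_1\cdots\ud u_m .
\]
The right-hand side has the same expansion with $(Z,\cV)$ in place of
$(Z^n,\cV_n)$. Fix $m$ and $u_1,\ldots,u_m$. The function inside the expectation
is bounded by $\|f\|_\infty\|\cV\|_\infty^m$, uniformly in $n$. By the total
variation convergence in (i), replacing $Z^n$ by $Z$ changes the expectation by
$o(1)$. By dominated convergence, so does the subsequent replacement of $\cV_n$
by $\cV$. The same bound lets us pass to the limit under the integral and the
sum.
\end{proof}

\begin{remark}\label{rem:skorohod}
If $b$ and $\sigma$ are bounded, as in \cite{cssv}, then $Z^n$ also converges to
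$Z$ in distribution in the Skorohod space. Given (i), Aldous's criterion
\cite{aldous} requires only that $Z^n_{\theta_n+\delta_n}-Z^n_{\theta_n}\to0$ in
probability, for all uniformly bounded stopping times $\theta_n$ of $Z^n$ and
all $\delta_n\to0^+$. Start the filter from any state and run it for $k$ steps,
where $k\Delta_n\le1$. It resamples with probability at most $ck\Delta_n$. Until
then it follows the Euler scheme, which by Doob's inequality moves farther than
$\varepsilon$ with probability at most $Ck\Delta_n/\varepsilon^2$. The criterion
follows from the strong Markov property, with
$k=\lceil\delta_n/\Delta_n\rceil$.
\end{remark}

\section{Proof of Theorem \ref{thm:unbiased}}
\label{app:unbiased}

We use the construction of Section \ref{sec:construction}. Let
$D_s\defeq\exp(-\int_0^s\ol V(Z_u)\,\ud u)$, and let
$\gamma_s(f)\defeq\E[\ol f(Z_s)D_s]$ be the left-hand side of \eqref{eq:fk} at
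time $s$. Take $v^j=V(x^j)$ in \eqref{eq:as-unbiased}, multiply by $f(x^i)/N$
and sum over $i$. This gives $\lambda(J\ol f-\ol f)=\ol V\,\ol f-\ol{Vf}$, that
is,
\begin{equation}\label{eq:intertwine}
  \lambda J\ol f-\ol V\,\ol f=\ol{(\lambda-V)f}
  \qquad\text{for all bounded $f$}.
\end{equation}

Fix $t$ and $f$. Let $R$ be the last ring in $(0,t]$, with $R=0$ if there is
none, and put $f_s(y)\defeq e^{-\lambda(t-s)}\E_y[f(z_{t-s})]$ for $s\le t$. The
event $\{R\le s\}$ says that there is no ring in $(s,t]$, in which case each
particle follows \eqref{eq:sde} on that interval. Restarting the noise at $s$
gives
\[
  \E\big[\ol f(Z_t)\one(R\le s)\,\big|\,\F_s\big]=\ol{f_s}(Z_s),
\]
both for fixed $s\le t$ and for $s=S_i$ on $\{S_i\le t\}$. Multiply the identity
\[
  D_t=D_R-\int_R^t\ol V(Z_s)D_s\,\ud s
  =\one(R\le0)+\sum_{i:\,S_i\le t}\one(R\le S_i)D_{S_i}
  -\int_0^t\one(R\le s)\ol V(Z_s)D_s\,\ud s
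\]
by $\ol f(Z_t)$ and take expectations. We obtain
\[
  \gamma_t(f)=\mu(f_0)+\E\sum_{i:\,S_i\le t}D_{S_i}\ol{f_{S_i}}(Z_{S_i})
  -\int_0^t\E\big[D_s\ol V(Z_s)\ol{f_s}(Z_s)\big]\,\ud s .
\]
By Poisson compensation, as in the proof of Theorem \ref{thm:main}(ii), the
middle term equals $\lambda\int_0^t\E[D_s\,J\ol{f_s}(Z_s)]\,\ud s$. So
\eqref{eq:intertwine} yields
\begin{equation}\label{eq:volterra}
  \gamma_t(f)=\mu(f_0)+\int_0^t\gamma_s\big((\lambda-V)f_s\big)\,\ud s .
\end{equation}

The same computation applies to a single particle, with the same $\lambda$ and
with $J=I$. In that case $Z$ has the law of $z$, and \eqref{eq:intertwine} is
trivial. Hence the right-hand side $\gamma'_t(f)$ of \eqref{eq:fk} also
satisfies \eqref{eq:volterra}. Subtracting the two equations and iterating, we
get
\[
  |\gamma_t(f)-\gamma_t'(f)|
  \le2\|f\|_\infty\frac{(t\|\lambda-V\|_\infty)^m}{m!}
  \qquad\text{for every $m\ge0$},
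\]
and therefore $\gamma_t(f)=\gamma'_t(f)$. \qed

\end{document}
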